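# Transient-Secure Optimal Power Flow in Direct Current Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** An operating point of a direct current (DC) network is *secure* if voltages and currents stay within their limits at all future times, while constant-power devices vary arbitrarily within given intervals. We study the set of secure initial states, set points and dispatches in linear networks with arbitrary inductances, positive bus capacitances and voltage limits $[a,b]$. This set is nonconvex. We give an explicit convex subset that contains every point that is secure with two margins: a factor $(a+b)^2/(4ab)$ on uncontrolled power, which is about 0.25% for ±5% limits, and a factor $b/a$ on the change in dispatched power. No convex set achieves a smaller value of either factor on all networks. With a further additive margin $\epsilon$, a polytope with the same guarantee can be computed in time polynomial in $1/\epsilon$ and in the size and magnitude of the data. Reducing the first margin by a sufficiently large constant factor makes the test NP-hard. For a single swing bus and convex costs, strictly increasing at that bus, adding the polytope to the second-order cone relaxation of Gan and Low keeps it exact. The resulting dispatch is secure and costs no more than any dispatch that is secure with the margins.

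## I. Introduction

Optimal power flow (OPF) schedules a network as if it were always at rest. For direct current (DC) networks, Gan and Low [1] showed that a second-order cone programming (SOCP) relaxation of this problem is exact on every topology when there are no voltage upper bounds. Their result holds for an arbitrary set of allowed injections. It leaves out line limits, security constraints, and the inductive and capacitive behavior of the network at short timescales.

That behavior often decides whether a schedule can be used. A regulated converter draws more current when its voltage falls, and so cancels part of the damping of the network. A change of load or dispatch can then cause a large oscillation although the new steady state is acceptable [2], [3]. Since [1] accepts any injection set, what is missing is a convex description of the secure dispatches that does not discard the good ones.

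Three kinds of methods are used for such constraints. The first embeds discretized trajectories in the OPF problem [4], which gives a nonconvex program covering finitely many scenarios. The second uses Lyapunov functions to certify part of a region of attraction [2], [3], [5]–[8]. The third encloses the reachable states by linearizing and bounding the remainder [9]. The last two give sufficient conditions. To our knowledge, no such condition for DC networks comes with a network-independent bound on what it rejects.

### Summary

This paper determines the margin at which transient security in DC networks becomes convex. Let $[a,b]$ be the voltage limits of a bus.

First, we *construct a convex set of secure points that contains all points that are secure with margin*. The margin is a factor $(a+b)^2/(4ab)$ on uncontrolled power and $b/a$ on the change in dispatched power. Initial states and set points need no margin. The result holds for any topology and any damping, and *both factors are best possible* (Theorems 1 and 2).

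Second, we show that *the set can be computed, over the infinite horizon, up to a further margin $\epsilon$*. The time is polynomial in $1/\epsilon$ and in the size and magnitude of the data. With convex costs and a single swing bus, this gives an exact SOCP for a secure OPF problem (Theorems 3 and 4).

Third, we prove that *the first margin has the optimal order among polynomial-time tests, unless P = NP*. For limits $1\pm\delta$ it is about $\delta^2$, and $\delta^2/4000$ is NP-hard (Theorem 5).

Fourth, we identify *two cases in which the secure set is itself convex* (Theorem 6).

## II. The transient-secure optimal power flow problem

### A. Network model

The buses are $0,1,\dots,n$, and bus 0 is the swing bus. Line $i\sim j$ has admittance $y_{ij}>0$ and inductance $L_{ij}\ge0$. Bus $i\ge1$ has capacitance $C_i>0$ and hosts constant-power devices that inject a current $I_i$. The dynamics are

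$$
C_i\dot V_i=I_i-\sum_{j:\,j\sim i}I_{ij},\qquad L_{ij}\dot I_{ij}=V_i-V_j-I_{ij}/y_{ij}. \tag{1}
$$

Collect the bus voltages and the currents of the inductive lines in a state $x$. Then (1) has the form

$$
\dot x=Ax+Fu+BI,\qquad V=Dx, \tag{2}
$$

where $u$ contains the set points, such as $V_0$. Theorems 1, 3 and 6(a) use only the form (2). They therefore also cover resistive loads, several sources, linear droop or PI controllers, and bipolar lines.

We write $|\cdot|$ for the maximum norm. Products of vectors are entrywise, and the product of two intervals is the set of products of their elements.

### B. Control elements and constraints

The devices at bus $i$ inject the power $p_i+q_i(t)$, so $I_i=(p_i+q_i(t))/V_i$. The operator chooses the constant $p_i$. The signal $q_i(t)$ is uncontrolled and takes values in a compact interval $Q_i$, which may be a single point. The present output of a generator is counted in $q_i$, so $p_i$ is a *change* in dispatch.

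The operating limits are

$$
Hx+Gu\le h. \tag{3}
$$

They may bound voltages, line currents, or any linear function of them. A *point* is a triple $z=(x(0),u,p)$.

**Definition 1.** *Let $K'_i,\kappa'_i\ge1$ and $\epsilon\ge0$. The set $\mathcal S_\epsilon(K',\kappa')$ consists of the points for which the solution of*

$$
\dot x=Ax+Fu+BI+w(t),\qquad I_i=\frac{r_i(t)p_i+q_i(t)}{V_i}
$$

*exists for all $t\ge0$ and satisfies $Hx+Gu\le h-\epsilon\mathbf 1$, for all measurable signals with*

$$
q_i(t)\in[1/K'_i,K'_i]\cdot Q_i,\qquad r_i(t)\in[1/\kappa'_i,\kappa'_i],\qquad |w(t)|\le\epsilon .
$$

*The points of $\mathcal S:=\mathcal S_0(1,1)$ are called secure.*

Security means that the limits are never violated. It does not assert convergence to an equilibrium. Each line outage gives its own copy of (2), and a list of outages is handled by intersecting the resulting sets.

### C. The TS-OPF problem

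Fix $x(0)$, $V_0$, a forecast $\hat q$ with $\hat q_i\in Q_i$, and a set $\mathcal P$ of allowed dispatches. Let $p_0$ be the steady-state power of the swing bus, and put $p_0+\hat q_0:=p_0$.

$$
\begin{aligned}
\textbf{TS-OPF:}\ \min\ &\textstyle\sum_{i=0}^n f_i(p_i)\qquad\text{over } p\in\mathcal P,\ V,\ p_0\\
\text{s.t. }&p_i+\hat q_i=V_i\textstyle\sum_{j:\,j\sim i}y_{ij}(V_i-V_j),\quad i=0,\dots,n;\\
&\text{the steady state with voltages $V$ satisfies (3)};\\
&(x(0),V_0,p)\in\mathcal S .
\end{aligned}
$$

We use the following assumptions.

- **A1** The limits (3) include $a_i\le V_i\le b_i$ for $i\ge1$, with $0<a_i<b_i$. The rows of $H$ are scaled so that $\|H_k\|_1\le1$.
- **A2** The data are rational. A number $M\ge1$ bounds their absolute values and all $1/a_i$. Only points with $|u|,|p|\le M$ are considered, and for these (3) implies $|x|\le M$.
- **A3** The network is (1) and is connected, and $V_0>0$ is fixed. The set $\mathcal P$ is compact and convex, the $f_i:\mathbb R\to\mathbb R$ are convex, and $f_0$ is strictly increasing.

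A1 is in force except in Theorem 6(b). We call $\prod_i[a_i,b_i]$ the *band*.

### D. Related work

The steady-state theory is developed in [1], [10]–[12]. Lemma 3 below restates its conclusion in the form we need.

Closest in purpose are Liu, Zhang, Conejo and Qiu [7], who choose set points so that a certified region of attraction covers a given operating range. See also [6] for robust small-signal stability and [5] for load switching. These works certify convergence, which we do not, but their conditions are only sufficient.

Several of our tools have precedents. Covering a nonlinear system by an uncertain linear one is standard [3], [13], and $(a+b)^2/(4ab)$ is the constant of the Kantorovich inequality. Rantzer [14] found that a Bellman equation has a linear solution when inputs are bounded by nonnegative linear functions of the state. Lemma 2 uses the same mechanism, although our system is not positive. Finite descriptions of safe sets of linear systems are studied in [15]. Theorem 6(a) follows the idea of parametrically convex disturbances [16], and Theorem 6(b) that of convex-monotone systems [17].

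## III. A convex set of secure points

Define

$$
c_i:=a_i+b_i,\qquad K_i:=\frac{c_i^2}{4a_ib_i},\qquad \kappa_i:=\frac{b_i}{a_i},\qquad \Theta_i:=\Big[\frac4{c_i^2},\frac1{a_ib_i}\Big]\cdot Q_i .
$$

For limits of ±5%, $K_i\approx1.0025$ and $\kappa_i\approx1.105$.

Let $\sigma_i(s_i):=\max_{\theta_i\in\Theta_i}\theta_is_i$. For a vector $\lambda$, put $s=B^T\lambda$ and

$$
\begin{aligned}
\Psi(\lambda)&:=A^T\lambda-D^T\sigma(s),\\
\xi(\lambda;u,p)&:=\lambda^TFu+\sum_{i=1}^n\Big[c_i\sigma_i(s_i)+\max\Big(\frac{s_ip_i}{a_i},\frac{s_ip_i}{b_i}\Big)\Big].
\end{aligned}
$$

For each row $k$ of (3), let $\lambda^k(t)$ solve $\dot\lambda=\Psi(\lambda)$ with $\lambda(0)=H_k^T$. The solution is global because $\Psi$ is Lipschitz. It does not depend on $z$.

**Theorem 1.** *Let $\Lambda$ be the set of points that satisfy*

$$
\lambda^k(T)^Tx(0)+\int_0^T\xi(\lambda^k(t);u,p)\,dt+G_ku\le h_k \tag{4}
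$$

*for all $k$ and all $T\ge0$. Then $\Lambda$ is closed and convex, and*

$$
\mathcal S_0(K,\kappa)\subseteq\Lambda\subseteq\mathcal S .
$$

The theorem is proved in Section III-A. One ordinary differential equation per limit thus accounts for all load profiles and all points at once.

The margins are measured in power. A very lightly damped network may be sensitive even to small time-varying changes of power, so $\mathcal S_0(K,\kappa)$ need not be close to $\mathcal S$ in distance. However, no convex method can use smaller margins.

**Theorem 2.** *Fix $0<a<b$ and $K',\kappa'\ge1$, with $K'<(a+b)^2/(4ab)$ or $\kappa'<b/a$. There is a two-bus network with a resistive load and band $[a,b]$ in which no convex set lies between $\mathcal S_0(K',\kappa')$ and $\mathcal S$.*

The theorem is proved in Appendix A. Taking $K'=\kappa'=1$ shows that $\mathcal S$ can be nonconvex.

### A. Proof of Theorem 1

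The idea is to replace each constant-power device by an uncertain conductance tied to the voltage $c_i$. Consider the *linear model*

$$
\dot x=\phi(x,\theta,\rho)+w,\qquad \phi(x,\theta,\rho):=Ax+Fu+B\big(\rho p+\theta(c-Dx)\big), \tag{5}
$$

with measurable signals $\theta_i(t)\in\Theta_i$ and $\rho_i(t)\in[1/b_i,1/a_i]$. Let $\Lambda_\epsilon$ be the set of points for which all its trajectories with $|w|\le\epsilon$ satisfy (3) with slack $\epsilon$.

**Lemma 1.** *For every $\epsilon\ge0$, $\ \mathcal S_\epsilon(K,\kappa)\subseteq\Lambda_\epsilon\subseteq\mathcal S_\epsilon(1,1)$.*

*Proof.* Let $\hat V_i$ be the point of $[a_i,b_i]$ nearest to $V_i$. In each of the three models, replace $V$ by $\hat V$ in the formula for the device current. For fixed signals, the clipped equation has a unique global solution. If either the clipped or the original solution stays in the band, the two coincide. Clipping therefore changes none of the three sets.

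Note that $a_ib_i\le\hat V_i(c_i-\hat V_i)\le c_i^2/4$. A clipped trajectory of the model without margins is then a clipped trajectory of the linear model, with

$$
\rho_i=1/\hat V_i,\qquad \theta_i=\frac{q_i}{\hat V_i(c_i-\hat V_i)}\in\Theta_i. \tag{6}
$$

This gives the second inclusion. A clipped trajectory of the linear model is a clipped trajectory of the model with margins $(K,\kappa)$, with

$$
r_i=\rho_i\hat V_i\in[1/\kappa_i,\kappa_i],\qquad q_i=\theta_i\hat V_i(c_i-\hat V_i)\in[1/K_i,K_i]\cdot Q_i .
$$

This gives the first. ∎

The uncertainty in (5) multiplies the state, which usually makes the worst case hard to find. Here the factor $c_i-V_i$ is positive throughout the band, so the worst input does not depend on the state.

**Lemma 2.** *If $Dx\le c$, then for all $\lambda$ and all admissible $\theta,\rho$,*

$$
\lambda^T\phi(x,\theta,\rho)\le\Psi(\lambda)^Tx+\xi(\lambda;u,p).
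$$

*Equality holds for all $x$ at a choice of $(\theta,\rho)$ that depends only on $\lambda$ and $p$.*

*Proof.* The right side minus the left side equals

$$
\sum_i\big(\sigma_i(s_i)-\theta_is_i\big)(c_i-V_i)+\sum_i\Big[\max\Big(\frac{s_ip_i}{a_i},\frac{s_ip_i}{b_i}\Big)-\rho_is_ip_i\Big].
$$

Every term is nonnegative. All terms vanish when $\theta_i$ and $\rho_i$ are the endpoints selected by the signs of $s_i$ and $s_ip_i$. ∎

We now show that $\Lambda=\Lambda_0$. Along a trajectory of (5) with $w=0$ and $V\le c$ on $[0,T]$, Lemma 2 gives

$$
\frac d{dt}\big[\lambda^k(T-t)^Tx(t)\big]\le\xi(\lambda^k(T-t);u,p).
$$

Hence $H_kx(T)+G_ku$ is at most the left side of (4). Equality holds for the signals supplied by Lemma 2, which are measurable. So $\Lambda_0\subseteq\Lambda$.

Conversely, let $z\in\Lambda$. The case $T=0$ of (4) gives $V(0)\le b<c$. Up to the first time at which some $V_i$ reaches $c_i$, the bound above shows that (3) holds, and in particular $V\le b$. So there is no such time, and $z\in\Lambda_0$.

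Lemma 1 now gives the two inclusions. The left side of (4) is continuous and convex in $z$, so $\Lambda$ is closed and convex. Theorem 1 follows. ∎

## IV. Computation and exactness

Condition (4) involves every horizon $T$. A small additive margin reduces it to polynomially many inequalities.

**Theorem 3.** *Assume A2, and let $\epsilon\in(0,1]$ be rational. In time polynomial in the input length, $M$ and $1/\epsilon$, one can compute a polytope $\Pi$, described by linear inequalities in $z$ and $n$ auxiliary variables, such that*

$$
\mathcal S_\epsilon(K,\kappa)\subseteq\Pi\subseteq\Lambda_{\epsilon/4}\subseteq\mathcal S .
$$

The theorem is proved in Appendix B. No stability assumption on $A$ is needed.

We add $\Pi$ to the relaxation of [1], in which $W_{ij}=W_{ji}$ stands for $V_iV_j$ and $W_{00}=V_0^2$.

$$
\begin{aligned}
\textbf{TS-SOCP:}\ \min\ &\textstyle\sum_{i=0}^n f_i(p_i)\qquad\text{over } p\in\mathcal P,\ W,\ p_0\\
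\text{s.t. }&p_i+\hat q_i=\textstyle\sum_{j:\,j\sim i}y_{ij}(W_{ii}-W_{ij}),\quad i=0,\dots,n;\\
&0\le W_{ij}\le\sqrt{W_{ii}W_{jj}},\quad i\sim j;\\
&W_{ii}\ge a_i^2,\quad i\ge1;\\
&(x(0),V_0,p)\in\Pi .
\end{aligned}
$$

**Theorem 4.** *Assume A2 and A3. Every optimal solution of TS-SOCP has $W_{ij}=V_iV_j$, where $V_i:=\sqrt{W_{ii}}$, and $(p,V,p_0)$ is feasible for TS-OPF. If TS-OPF has a feasible point with $(x(0),V_0,p)\in\mathcal S_\epsilon(K,\kappa)$, then TS-SOCP has an optimal solution, and its cost is at most that of every such point.*

The theorem is proved in Appendix C. Voltage upper bounds and line limits enter only through $\Pi$, but they hold both during the transient and at the computed steady state.

The next result shows that a margin is needed by every efficient test, convex or not.

**Theorem 5.** *Fix a rational $\delta\in(0,1/2]$. It is NP-hard to distinguish $z\in\mathcal S_\epsilon(1+\delta^2/4000,\,1)$ from $z\notin\mathcal S$. This holds for networks (1) without inductance, with $p=0$, with $M$ and $1/\epsilon$ polynomial in $n$, and with limits consisting of the band $[1-\delta,1+\delta]^n$ and one bound on a weighted sum of line currents.*

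The theorem is proved in Appendix D. By Theorem 3, the same problem is solvable in polynomial time when $1+\delta^2/4000$ is replaced by $1/(1-\delta^2)$.

Finally, convexity needs no margin in two cases.

**Theorem 6.**

*(a) If $0\in Q_i$ for all $i$, then $\{(x(0),u):(x(0),u,0)\in\mathcal S\}$ is convex.*

*(b) Assume A3, with no inductance and with $V_i\ge a_i>0$ as the only limits. Take any family of post-contingency networks, with arbitrary nonnegative line and shunt conductances. The set $\mathcal R$ of pairs $(V(0)^2,p)$ that are secure in all of them is convex. Replacing the last constraint of TS-SOCP by $((W_{ii})_{i\ge1},p)\in\mathcal R$ gives an exact convex relaxation of the OPF problem in which every contingency starts from the scheduled steady state.*

The theorem is proved in Appendix E. Part (a) covers every network in which the constant-power devices may switch off, however weakly it is damped. Theorem 6 makes no claim about running time.

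## V. Conclusion

Transient security in a DC network is convex up to a factor $(a+b)^2/(4ab)$ in uncontrolled power and $b/a$ in redispatched power, and both factors are sharp. With a further additive margin, the convex set can be computed over the infinite horizon and added to the SOCP relaxation without loss of exactness.

Two questions remain. What is the best constant for polynomial-time tests, between those of Theorems 3 and 5? Can convergence to the equilibrium be certified with a margin of the same order?

## Appendix

### A. Proof of Theorem 2

Take one bus with unit capacitance and a shunt conductance $\beta$. Join it to the swing bus, whose voltage is $u$, by a line of admittance $y$ and no inductance. If the devices inject the power $\pi(t)$, the line current $j=y(u-V)$ obeys

$$
\dot j=-y\big(j-g(V,\pi)\big),\qquad g(V,\pi):=\beta V-\pi/V .
$$

The limits are $a\le V\le b$ and $j\ge J-\eta$. In both cases below $Q$ is a single point.

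For $V^*\in(a,b)$, let $z(V^*,p)$ be the point with $V(0)=V^*$, $u=V^*+J/y$ and dispatch $p$. This point is affine in $(V^*,p)$. Its trajectories satisfy $j(0)=J$ and $V=V^*+(J-j)/y$. For fixed $\eta>0$ and all large $y$, two facts hold.

(i) *If $g(V^*,\pi)\ge J$ for all $\pi$ allowed by the margins $(K',\kappa')$, then $z(V^*,p)\in\mathcal S_0(K',\kappa')$.* Let $\bar j$ exceed both $J$ and all values of $g$ on the band. While $j\in[J-\eta,\bar j]$, we have $V=V^*+O(1/y)$. So $\dot j>0$ at $J-\eta$ and $\dot j<0$ at $\bar j$, and the interval is never left.

(ii) *If $g(V^*,\pi)\le J-2\eta$ at the unperturbed power $\pi$, then $z(V^*,p)\notin\mathcal S$.* Indeed, $\dot j\le-y\eta/2$ while $j\in[J-\eta,J]$.

It therefore suffices to find two points as in (i) and a convex combination of them at which $g<J$.

Suppose $K'<(a+b)^2/(4ab)$. Choose $a<a'<b'<b$ with $K'<(a'+b')^2/(4a'b')$. Set $Q=\{-1\}$, $p=0$, $\beta=1/(K'a'b')$ and $J=\beta(a'+b')$. At $V^*=a'$ and $V^*=b'$ we have $g\ge\beta V^*+1/(K'V^*)=J$. At their midpoint, $g=J/2+2/(a'+b')<J$.

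Suppose $\kappa'<b/a$. Choose $a<a'<b'<b$ with $\kappa'<b'/a'$. Set $Q=\{0\}$, $\beta=\kappa'/(b'(b'-a'))$ and $J=\beta a'$. Both $(V^*,p)=(a',0)$ and $(b',1)$ satisfy (i). With weight $\mu$ on the second,

$$
g=J+\mu\Big(\frac{\kappa'}{b'}-\frac1{a'+\mu(b'-a')}\Big),
$$

which is less than $J$ for small $\mu>0$. ∎

### B. Proof of Theorem 3

Choose a rational $\Gamma\ge1$, polynomial in $M$ and the dimensions, such that for all admissible $u,p,\theta,\rho$:

- $|\phi|+1\le\Gamma$ whenever $|x|\le M+1$;
- $\phi$ is $\Gamma$-Lipschitz in $x$.

Put $\tau=\epsilon/(4\Gamma^2)$. In time $\tau$, a trajectory of (5) that starts in $|x|\le M$ and has $|w|\le1$ moves by at most $\tau\Gamma\le\epsilon/4$. Such a move changes $\phi$ by at most $\tau\Gamma^2=\epsilon/4$.

Call a sequence an *$\omega$-path* if $x_0=x(0)$ and

$$
x_{t+1}=x_t+\tau\big(\phi(x_t,\theta_t,\rho_t)+w_t\big),\qquad |w_t|\le\omega ,
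$$

with admissible $\theta_t,\rho_t$. For a row $k$, suppressed in the notation, define

$$
\lambda_0=H_k^T,\qquad \lambda_{m+1}=\lambda_m+\tau\Psi(\lambda_m),\qquad \gamma_m=\tau\sum_{l<m}\Big(\xi(\lambda_l;u,p)+\frac\epsilon2\|\lambda_l\|_1\Big).
$$

Apply Lemma 2 at $m$ consecutive steps. Every $(\epsilon/2)$-path whose states before time $t$ satisfy (3) obeys

$$
H_kx_t\le\lambda_m^Tx_{t-m}+\gamma_m,\qquad 0\le m\le t. \tag{7}
$$

For $t=m$, some $(\epsilon/2)$-path attains equality. Multiplying its disturbances by $3/2$ gives a $(3\epsilon/4)$-path on which $H_kx_m$ is larger by

$$
\frac{\epsilon\tau}4\sum_{l<m}\|\lambda_l\|_1. \tag{8}
$$

*Construction.* Let $m_k$ be the least $m\ge1$ with $\|\lambda_m\|_1\le\epsilon/(4M)$. If for some $k$ there is no such $m\le\lceil32M^2/(\epsilon^2\tau)\rceil$, put $\Pi=\emptyset$. Otherwise, $\Pi$ is defined by $|u|,|p|\le M$ and, for each $k$,

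$$
\lambda_m^Tx(0)+\gamma_m+G_ku\le h_k-\epsilon/2,\qquad 0\le m<m_k, \tag{9}
$$

$$
\epsilon/4+\gamma_{m_k}+G_ku\le h_k-\epsilon/2. \tag{10}
$$

Each $\gamma_m$ is affine in $u$, $p$ and the $|p_i|$, with nonnegative coefficients on the $|p_i|$. So $n$ auxiliary variables make the constraints linear. Each step multiplies $\lambda_m$ by a rational matrix from a family with a common denominator of polynomial length. Bit lengths thus grow linearly in $m$, and the construction takes polynomial time.

*Proof that $\Pi\subseteq\Lambda_{\epsilon/4}$.* Let $z\in\Pi$. By induction on $t$, every $(\epsilon/2)$-path satisfies (3) with slack $\epsilon/2$. For $t<m_k$, use (7) with $m=t$ and (9). For $t\ge m_k$, use (7) with $m=m_k$ and (10), since $|x_{t-m_k}|\le M$ by the induction hypothesis.

Now sample a trajectory of (5) with $|w|\le\epsilon/4$ at the multiples of $\tau$. Suppose the samples up to index $t$ form an $(\epsilon/2)$-path. Then $x_t$ has slack $\epsilon/2$, so the trajectory has slack $\epsilon/4$ on the next interval. Since $\phi$ is affine in $(\theta,\rho)$, the next sample extends the path. Its inputs $\theta_t,\rho_t$ are the time averages, and $|w_t|\le\epsilon/4+\epsilon/4$. Induction gives $z\in\Lambda_{\epsilon/4}$.

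*Proof that $\Lambda_\epsilon\subseteq\Pi$.* Let $z\in\Lambda_\epsilon$. If $x_t$ satisfies (3), the linear interpolation of the next step of a $(3\epsilon/4)$-path solves (5) with $|w|\le3\epsilon/4+\epsilon/4$. By induction, all $(3\epsilon/4)$-paths satisfy (3) with slack $\epsilon$. The equality case of (7) then gives

$$
\lambda_m^Tx(0)+\gamma_m+G_ku\le h_k-\epsilon\qquad\text{for all }m. \tag{11}
$$

The quantity (8) is a difference of two numbers in $[-M,M]$, so it is at most $2M$ for every $m$. Hence $m_k$ exists in the searched range. Inequality (11) implies (9). It also implies (10), because $|\lambda_{m_k}^Tx(0)|\le\epsilon/4$.

Lemma 1 completes the proof. ∎

### C. Proof of Theorem 4

Let $Y$ be the Laplacian of the admittances with bus 0 removed, and let $y_0=(y_{i0})_{i\ge1}$, with zero entries where there is no line. Recall that a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. For $v>0$ and $v_0=V_0^2$, define

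$$
P_i(v):=\sum_{j:\,j\sim i}y_{ij}\big(v_i-\sqrt{v_iv_j}\big),\qquad \mathcal U:=\{v>0:P(v)\le p+\hat q\}.
$$

**Lemma 3** (cf. [1], [11], [12]). *The set $\mathcal U$ is convex. If $(p,W,p_0)$ satisfies the first three lines of constraints of TS-SOCP, then $(W_{ii})\in\mathcal U$, and $\mathcal U$ has a greatest element $\bar v$, with $P(\bar v)=p+\hat q$. Replacing $W$ by $\bar W_{ij}=\sqrt{\bar v_i\bar v_j}$ strictly lowers $p_0$ unless $W=\bar W$.*

*Proof.* Each $P_i$ is convex. The inequality $W_{ij}\le\sqrt{W_{ii}W_{jj}}$ gives $(W_{ii})\in\mathcal U$. Since $P(v)\ge\frac12(Yv-y_0v_0)$ and $Y^{-1}\ge0$, the set $\mathcal U$ is bounded above.

Membership in $\mathcal U$ reads $v\le R(v)$ for the monotone map

$$
R_i(v)=\frac{p_i+\hat q_i+\sum_jy_{ij}\sqrt{v_iv_j}}{\sum_jy_{ij}} .
$$

So the entrywise supremum $\bar v$ of $\mathcal U$ lies in $\mathcal U$. Then $R(\bar v)$ does too, and therefore $R(\bar v)=\bar v$.

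We have $W\le\bar W$, so the replacement lowers $p_0$ by $\sum_jy_{0j}(\bar W_{0j}-W_{0j})\ge0$. If this is zero, then $W_{0j}=\bar W_{0j}$ and $W_{jj}=\bar v_j$ for all $j\sim0$. Whenever $W_{ii}=\bar v_i$ at a bus $i\ge1$, equality of the injections gives $\sum_jy_{ij}(\bar W_{ij}-W_{ij})=0$. The same two equalities then hold for all $j\sim i$. Connectivity gives $W=\bar W$. ∎

By Lemma 3, an optimal solution of TS-SOCP has $W=\bar W$. Its dispatch is secure by Theorem 3. We must show that the steady state $\sqrt{\bar v}$ satisfies (3).

Hold $(\theta,\rho)$ constant in (5). The trajectories are bounded for all $|w|\le\epsilon/4$, so the state matrix is Hurwitz. The equilibrium is the limit of the trajectory with $w=0$, so it satisfies (3) strictly. Its voltages $V^{\theta,\rho}$ solve

$$
(Y+\operatorname{diag}\theta)V^{\theta,\rho}=y_0V_0+\rho p+\theta c .
$$

Moreover, $Y+\operatorname{diag}\theta$ is positive definite. To see this, let $Y(s)$ be $Y$ with each $y_{ij}$ replaced by $1/(y_{ij}^{-1}+sL_{ij})$. The symmetric matrix $\operatorname{diag}(sC+\theta)+Y(s)$ is positive definite for large real $s$. If it were not so at $s=0$, it would be singular at some $s\ge0$. That $s$ would be an eigenvalue of the state matrix, a contradiction.

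For $V$ in the band, let $\theta(V),\rho(V)$ be given by (6) with $q=\hat q$. The map $V\mapsto V^{\theta(V),\rho(V)}$ is continuous and sends the band into itself. By Brouwer's theorem it has a fixed point $V^*$. This point solves the power flow equations, so $(V^*)^2\in\mathcal U$.

Next, let $V$ be in the band with $V^2\in\mathcal U$, and take $\theta=\theta(V)$, $\rho=\rho(V)$. Then

$$
(Y+\operatorname{diag}\theta)V\le y_0V_0+\rho p+\theta c,\qquad\text{so}\qquad V\le V^{\theta,\rho}<b .
$$

The segment from $(V^*)^2$ to $\bar v$ lies in $\mathcal U$ and above $a^2$. By the last display it cannot reach an upper face of the band. Hence $\sqrt{\bar v}$ is in the band. Since it solves the power flow equations, it equals $V^{\theta,\rho}$ for its own parameters (6). The corresponding steady state therefore satisfies (3).

Finally, a feasible point of TS-OPF in $\mathcal S_\epsilon(K,\kappa)$ lies in $\Pi$. It gives a feasible point of TS-SOCP with the same cost. The feasible set of TS-SOCP is compact, by A3 and the upper bound on $\mathcal U$, so the optimum is attained. ∎

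### D. Proof of Theorem 5

Given a multigraph with $m$ edges and an integer $\nu$, it is NP-hard to distinguish a maximum cut of size at least $\nu$ from one of size at most $0.95\nu$ [18]. We may assume $m/2\le\nu\le m$. Put

$$
\gamma=\delta/2,\qquad \gamma'=1.01\gamma,\qquad K'=1+\frac{\delta^2}{4000},\qquad \zeta=\frac{\delta^2}{m\ell},\qquad \epsilon=\zeta^2,
$$

where $\ell$ is a large absolute constant. The constants implied by $O(\cdot)$ are absolute and do not depend on $\ell$.

*The network.* Let $V_0=1$. Each vertex $i$ is a bus with unit capacitance, a unit admittance to bus 0, and $Q_i=[-\gamma(1-\gamma),\gamma(1+\gamma)]$. It starts at voltage 1.

Each edge $\{i,j\}$ gets three *sensor* buses, labeled $ij$, $ii$ and $jj$. Sensor $ij$ is joined to each of $i$ and $j$ by an admittance $\zeta/2$. Sensor $ii$ is joined to $i$ by an admittance $\zeta$, and likewise for $jj$. Every sensor has capacitance $\zeta^3$ and $Q=\{-\zeta^2\}$, and starts at voltage $1-\zeta$.

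For a sensor with voltage $V$, let $U$ be the mean voltage of its neighbors and let $J=(U-V)/\zeta$. Thus $\zeta^2J$ is the total line current into the sensor. Besides the band, impose the limit

$$
\Phi:=\sum_{\{i,j\}}\Big(\frac{J_{ii}+J_{jj}}2-J_{ij}\Big)\le0.99\,\nu\,g(\gamma),\qquad g(\gamma):=\frac{\gamma^2}{1-\gamma^2},
$$

scaled by $\zeta/(4m)$ to meet A1.

*Estimates.* Allow the margins $K'$ and $\epsilon$. While all voltages are in the band, a vertex bus obeys

$$
\dot V_i=1-V_i+q_i/V_i+O(m\zeta). \tag{12}
$$

Without the error term, the right side is at most $-0.005\gamma$ at $1+\gamma'$ and at least $0.005\gamma$ at $1-\gamma'$. So $V_i$ stays in $[1-\gamma',1+\gamma']$.

A sensor obeys $\dot V=(J-\chi/V)/\zeta+w$, with $\chi(t)\in[1/K',K']$. The error $\Delta=J-1/U$ starts at zero and satisfies

$$
\zeta^2\dot\Delta=-\Delta+(\chi/V-1/U)+O(\zeta).
$$

Here $|\chi/V-1/U|\le2(K'-1)+4\zeta(2+|\Delta|)$. Hence $|\Delta|\le2(K'-1)+O(\zeta)$, and without margins $|\Delta|=O(\zeta)$. In particular $V=U+O(\zeta)$. So all voltages remain at distance at least $\delta/4$ from the boundary of the band, and these estimates hold for all time. They give

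$$
\Big|\Phi-\sum_{\{i,j\}}\psi(V_i,V_j)\Big|\le4m(K'-1)+O(m\zeta), \tag{13}
$$

where

$$
\psi(\alpha,\beta):=\frac1{2\alpha}+\frac1{2\beta}-\frac2{\alpha+\beta}=\frac{(\alpha-\beta)^2}{2\alpha\beta(\alpha+\beta)} .
$$

Without margins, the term $4m(K'-1)$ is absent.

*Large cut.* Hold each $q_i$ at the endpoint of $Q_i$ given by its side of the cut. The function $1-V+q_i/V$ vanishes at $1\pm\gamma$ and has slope below $-1/2$ on $[1-\gamma',1+\gamma']$. By (12), $V_i$ eventually comes within $O(m\zeta)$ of $1\pm\gamma$. Since $\psi\ge0$ and $\psi(1+\gamma,1-\gamma)=g(\gamma)$, eventually

$$
\Phi\ge\nu g(\gamma)-O(m^2\zeta)>0.99\,\nu g(\gamma).
$$

So the point is not secure.

*Small cut.* For $\beta\le\alpha\le(1+\sqrt2)\beta$, the function $(\alpha-\beta)/(\alpha\beta(\alpha+\beta))$ increases in $\alpha$ and decreases in $\beta$. Hence on $[1-\gamma',1+\gamma']^2$,

$$
\psi(\alpha,\beta)\le g(\gamma')\,\frac{|\alpha-\beta|}{2\gamma'} .
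$$

The convex function $\sum|V_i-V_j|/(2\gamma')$ attains its maximum over the cube at a corner, where it is the size of a cut. Also $g(\gamma')\le1.022\,g(\gamma)$ and $4m(K'-1)\le0.008\,\nu g(\gamma)$. By (13),

$$
\Phi\le(0.95\cdot1.022+0.008)\,\nu g(\gamma)+O(m\zeta)\le0.98\,\nu g(\gamma).
$$

After scaling, the slack is at least $\delta^2\zeta/3200\ge\epsilon$. So the point lies in $\mathcal S_\epsilon(K',1)$.

All magnitudes and $1/\epsilon$ are polynomial in $m$, which completes the reduction. ∎

### E. Proof of Theorem 6

(a) Let $z^1,z^2$ be secure points with $p=0$. Take weights $\mu_1,\mu_2\ge0$ with sum 1, and an admissible signal $q$. Solve the two clipped equations from $z^1$ and $z^2$ jointly, giving both the powers $\chi_iq_i$, where

$$
\chi_i=\Big[\big(\mu_1\hat V_i^1+\mu_2\hat V_i^2\big)\big(\mu_1/\hat V_i^1+\mu_2/\hat V_i^2\big)\Big]^{-1}.
$$

The joint system is Lipschitz, so it has a global solution. The Cauchy–Schwarz inequality gives $0<\chi_i\le1$. Since $0\in Q_i$, the signals $\chi_iq_i$ are admissible. Both trajectories therefore satisfy (3), and the clipping is inactive.

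The combination $\mu_1x^1+\mu_2x^2$ satisfies (3) and solves (2) with the currents

$$
\chi_iq_i\big(\mu_1/V_i^1+\mu_2/V_i^2\big)=\frac{q_i}{\mu_1V_i^1+\mu_2V_i^2}.
$$

It is thus the trajectory of $\mu_1z^1+\mu_2z^2$ under $q$. Since $q$ was arbitrary, that point is secure.

(b) Fix a post-contingency network, with shunt conductances $\beta_i$, and a signal $q$. In the variables $v=V^2$,

$$
\tfrac12C_i\dot v_i=p_i+q_i(t)-P_i(v)-\beta_iv_i ,
$$

where $P$ is formed from the post-contingency admittances. The right side is jointly concave in $(v,p)$, nondecreasing in $v_j$ for $j\ne i$, and locally Lipschitz for $v>0$. It grows at most linearly.

For such a system, the Kamke–Müller comparison theorem [19] applies: a solution stays above any function that starts no higher and satisfies the equation with "$\le$". By concavity, a convex combination of two secure trajectories is such a function for the combined dispatch. So the trajectory from the combined initial state stays above $a^2$ and exists for all time. Hence $\mathcal R$ is convex. The same comparison shows that raising $v(0)$ preserves membership in $\mathcal R$.

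The replacement $W\to\bar W$ in Lemma 3 keeps $p$ and does not lower any $W_{ii}$, so it preserves feasibility. Every optimal solution therefore has $W=\bar W$. It is a power flow solution, and it is globally optimal because the program is a relaxation. ∎
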